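# Scheduling Moldable Tasks with Linear Speedup up to δ Processors: A (1+2/δ)-Approximation and NP-Hardness Below the Constant 2

Claude

*Autonomous unpublished manuscript*

## Abstract

We study independent moldable tasks whose speedup is linear on up to $\delta$ processors and monotonic beyond. For $\delta\ge5$, and for parallelism bounds much smaller than the number $m$ of processors, Wu and Loiseau approximate the makespan within about $1+1/\sqrt\delta$. We obtain the ratio $1+1/\lceil\delta/2\rceil\le 1+2/\delta$ for all $\delta$ and $m$, in time $\mathcal O(n\log^2 m)$ for $n$ tasks. The constant 2 is best possible unless P = NP: when $\delta$ is part of the input and numbers are written in binary, the ratio $1+(2-\eta)/\delta$ is NP-hard for every fixed $\eta\in(0,1]$. The ratio $1+\delta^{-1-\eta}$ is NP-hard even with unary numbers. Our method also improves their guarantee for maximizing the value of the tasks finished by a common deadline.

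## 1. Introduction

A large parallel computer runs many tasks at once, and its scheduler often decides how many processors each task receives. A task is *moldable* if this number is chosen before it starts and stays fixed until it ends. Many applications parallelize almost perfectly on a moderate number of processors. This paper determines, to first order, how much an approximation algorithm can gain from that property.

### 1.1. General Problem Description

There are $m$ identical processors and $n$ independent tasks $T_1,\dots,T_n$, available from time zero. Task $T_j$ may use any integer number $p\in[1,k_j]$ of processors, where $k_j\le m$ is its *parallelism bound*. It then runs for time $t_{j,p}>0$, and its *workload* is $D_{j,p}=p\,t_{j,p}$. A schedule gives each executed task a set of processors and one time interval. A processor serves one task at a time.

Let $\gamma(j,d)$ be the least $p\le k_j$ with $t_{j,p}\le d$, or $+\infty$ if there is none. We consider two objectives:

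1. Minimize the *makespan*, the time by which all tasks are finished. Its optimum is denoted by $d^*$.
2. Given values $v_j\ge0$ and a deadline $\tau$, maximize the *throughput*, the total value of the tasks finished by time $\tau$.

In running times, an arithmetic operation or a query for $t_{j,p}$ costs one step, and logarithms are taken to be at least 1.

### 1.2. The Speedup Model, and Motivation

We use the model that Wu and Loiseau (2023) derived from benchmark studies.

**Definition 1.** Task $T_j$ is *$(\delta_j,k_j)$-monotonic*, for given integers $1\le\delta_j\le k_j$, if

1. $D_{j,p}=t_{j,1}$ for $p\le\delta_j$, and
2. $t_{j,p}$ is non-increasing and $D_{j,p}$ is non-decreasing in $p\in[1,k_j]$.

They require strict monotonicity beyond $\delta_j$. All our results hold with or without that requirement. Throughout, tasks satisfy Definition 1, and
$$\delta=\min_j\delta_j,\qquad k=\max_j k_j,\qquad h=\lceil\delta/2\rceil,\qquad \rho=1+\frac1h .$$
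The *monotonic model* imposes only the second condition. The *linear-speedup model* is the case $\delta_j=k_j$.

For $\delta\ge5$ and $m>k$, the main theorem of Wu and Loiseau gives the makespan ratio
$$\Bigl(1+\frac1{\lceil\sqrt\delta\,\rceil}\Bigr)\frac{1+\epsilon}{1-k/m}\tag{1}$$
in time $\mathcal O(n\log m\log(nmt_{\max}/\epsilon))$, where $t_{\max}=\max_jt_{j,1}$. This ratio is unbounded as $k/m$ approaches 1. Even for $m\gg k$, its error decays only like $1/\sqrt\delta$. We remove the first limitation and find the correct rate for the second.

### 1.3. Algorithmic Results

*The main result* is a $\rho$-approximation for the makespan that runs in time $\mathcal O(n\log^2k)$ (Proposition 6). It holds for every $\delta\ge1$ and every $k\le m$, and it has no accuracy parameter. Its ratio is strictly smaller than (1) whenever (1) applies. Table 1 compares the two; Wu and Loiseau report that $\delta$ typically lies in $[25,150]$.

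**Table 1.** Approximation ratios for the makespan.

| $\delta$ | 5 | 10 | 25 | 150 |
|---|---|---|---|---|
| Limit of (1) as $k/m\to0$, $\epsilon\to0$ | $4/3$ | $1.25$ | $1.2$ | $14/13\approx1.077$ |
| This paper, any $k\le m$ | $4/3$ | $1.2$ | $14/13\approx1.077$ | $76/75\approx1.013$ |

*Three lower bounds* complement the algorithm. All hold already in the linear-speedup model.

- For every $\delta\ge2$, the worst ratio of $d^*$ to the classical workload lower bound is exactly $\rho$ (Proposition 8).
- For every fixed $\eta\in(0,1]$, the ratio $1+(2-\eta)/\delta$ is NP-hard when numbers are written in binary (Proposition 9).
- For every fixed $\eta>0$, the ratio $1+\delta^{-1-\eta}$ is NP-hard even when numbers are written in unary (Proposition 12).

In both hardness results $\delta$ is part of the input. Thus, unless P = NP, the least constant $c$ for which a polynomial-time algorithm guarantees $1+c/\delta$ on all binary-encoded instances is $c=2$.

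*A by-product* is a $\frac{h}{h+1}(1-\frac km)$-approximation for the throughput in time $\mathcal O(n\log(nk))$ (Proposition 7).

Section 2 reviews earlier work and Section 3 explains the ideas. Section 4 presents a scheduling procedure, which Section 5 applies to the two objectives. Section 6 gives the lower bounds, and Section 7 concludes.

## 2. Related Work

### 2.1. Makespan Minimization

For monotonic tasks, Ludwig and Tiwari (1994) give a 2-approximation in time $\mathcal O(n\log^2m)$. We use their lower bound on $d^*$. Mounié et al. (2007) reach $3/2+\epsilon$. Jansen and Land (2018) and Grage et al. (2023) speed up that algorithm, and Wu, Zhang and Chen (2023) remove the $\epsilon$. Jansen and Ohnesorge (2026) obtain about $1.4593+\epsilon$ in time $\mathcal O(nm\log(1/\epsilon))$, and Edler et al. (2026) sharpen the analysis to about $1.4353+\epsilon$. Our ratio is smaller than all of these exactly when $\delta\ge5$.

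Jansen and Land (2018) also give a fully polynomial approximation scheme for $m\ge8n/\epsilon$. Combined with Jansen and Thöle (2010), it yields a polynomial-time approximation scheme for all $m$. For any *fixed* $\delta$, that scheme can therefore beat $\rho$. However, the exponent of its running time is super-exponential in $1/\epsilon$ (see Jansen and Ohnesorge, 2026), and matching $\rho$ requires $\epsilon\le2/\delta$. It is not polynomial when $\delta$ is part of the input.

The closest work is Wu and Loiseau (2023). Besides (1), an October 2016 version of their paper reports limiting ratios for particular thresholds, such as $8/7$ for $\delta=27$, where we obtain $15/14$. We know of no later improvement for their model.

### 2.2. Throughput Maximization

Wu and Loiseau (2023) introduced this objective for moldable tasks. For $\delta\ge5$ they obtain the ratio $\frac{\lceil\sqrt\delta\rceil}{\lceil\sqrt\delta\rceil+1}(1-\frac km)$ in time $\mathcal O(n^2\log m)$. We keep their greedy order and their fractional-knapsack argument, and replace the scheduling procedure.

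## 3. Overview of the Approaches

As in Wu and Loiseau (2023), small tasks run one after another on a shared block of processors. They fix the width of the block first and then fill it with tasks. We choose the tasks first and then give them the narrowest block that meets the deadline. Each block then wastes less than one processor. Jansen and Land (2018, Lemma 5) use the same count for single tasks.

It remains to make the blocks wide. The next-fit rule for bin covering (Assmann et al., 1984) makes all blocks but one wider than $\delta/2$. The last block costs nothing in the ratio, because processor counts are integers.

Most of the technical work lies in showing that the loss $2/\delta$ is unavoidable. We build many long tasks, each needing just over $\delta/2$ processors and wasting almost one. A short and very wide task that runs across $\kappa$ long tasks recovers part of this waste. The amount is a remainder modulo $\kappa$, and we make it nonzero for only one value of $\kappa$. For that value the wide task is slightly too narrow, so other tasks must fill the hole beside it. With two wide tasks, filling both holes solves an instance of Partition.

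## 4. The Algorithm *Merge*

In this section $d$ is a deadline such that every $\gamma(j,d)$ is finite.

### 4.1. Task Classification

The *size* of $T_j$ is $x_j=D_{j,\gamma(j,d)}/d$. The task is *heavy* if $x_j>\delta/2$, and *light* otherwise. The size $x(G)$ of a group $G$ of tasks is the sum of their sizes. The first claim below is a standard consequence of monotonicity (Mounié et al., 2007).

**Lemma 2.** *Every task satisfies $\gamma(j,d)=\lceil x_j\rceil$. A light task satisfies $t_{j,p}=x_jd/p$ for all $p\le\delta$.*

*Proof.* Write $\gamma=\gamma(j,d)$. Since $0<t_{j,\gamma}\le d$, we have $0<x_j\le\gamma$. If $\gamma>1$, then $x_jd\ge D_{j,\gamma-1}>(\gamma-1)d$. This proves the first claim. A light task has $\gamma\le h\le\delta$, so its workload equals $x_jd$ for all $p\le\delta$. ∎

**Lemma 3.** *If $x>\delta/2$, then $\lceil x\rceil\le\rho x$.*

*Proof.* If $x\ge h$, then $\rho x\ge x+1$. Otherwise $h-\frac12<x<h$, and $\rho x>h+\frac12-\frac1{2h}\ge h=\lceil x\rceil$. ∎

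### 4.2. Algorithm Description

**Algorithm 1: $Merge(d)$.**

1. Start with an empty *open* group, and scan the tasks in any order.
2. A heavy task forms a *closed* group by itself.
3. A light task joins the open group. If the size of that group now exceeds $\delta/2$, close it and open an empty one.
4. Give each group $G$ its own block of $\lceil x(G)\rceil$ consecutive processors. Run its tasks one after another, each on the whole block.

#### 4.2.1. Example

Let $\delta=5$, and let the sizes be $6.2,\ 2.1,\ 2.3,\ 0.9,\ 1.2,\ 1.0,\ 0.4$. The closed groups have sizes $6.2$, $4.4$ and $3.1$, and receive 7, 5 and 4 processors. The open group has size $0.4$ and receives one processor.

#### 4.2.2. Algorithm Analysis

**Proposition 4.** *On tasks of total size $X$, $Merge(d)$ finishes every task by time $d$ and uses fewer than $\rho X+1$ processors. It runs in time $\mathcal O(n\log k)$.*

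*Proof.* By Lemma 2, a heavy task receives $\gamma(j,d)$ processors. A nonempty group $G$ of light tasks has size at most $\delta/2+\delta/2$, so its block has at most $\delta$ processors. By Lemma 2 it finishes at time $x(G)d/\lceil x(G)\rceil\le d$.

By Lemma 3, each closed group $G$ uses at most $\rho\,x(G)$ processors. The open group uses fewer than its size plus one. Summing gives the bound. Each $x_j$ is found by binary search, and the scan takes linear time. ∎

## 5. Application to Two Objectives

### 5.1. Makespan Minimization

Let $W(d)=\sum_jD_{j,\gamma(j,d)}$, with $W(d)=+\infty$ if some $\gamma(j,d)$ is infinite. This is a non-increasing, right-continuous step function. The lower bound of Ludwig and Tiwari (1994) can be written as
$$\omega=\min\{d>0: W(d)\le md\}.$$

**Lemma 5.** *We have $\omega\le d^*$, and $\omega$ can be computed in time $\mathcal O(n\log^2k)$.*

*Proof.* An optimal schedule gives $T_j$ at least $\gamma(j,d^*)$ processors, so $W(d^*)\le md^*$. The computation is essentially that of Ludwig and Tiwari, and Appendix A gives the details. ∎

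**Algorithm 2.** Compute $\omega$ and run $Merge(\rho\omega)$.

**Proposition 6.** *For all $\delta\ge1$ and $k\le m$, Algorithm 2 schedules all tasks on the $m$ processors with makespan at most*
$$\rho\omega\le\Bigl(1+\frac1{\lceil\delta/2\rceil}\Bigr)d^*.$$
*Every task uses consecutive processors, and the running time is $\mathcal O(n\log^2k)$.*

*Proof.* For $d=\rho\omega$ we have $W(d)\le W(\omega)\le m\omega$. Hence all $\gamma(j,d)$ are finite, and the total size is $X=W(d)/d\le m/\rho$. By Proposition 4, fewer than $m+1$ processors are used, and so at most $m$. The other claims follow from Proposition 4 and Lemma 5. ∎

### 5.2. Throughput Maximization with a Common Deadline

**Algorithm 3.** Discard the tasks with $\gamma(j,\tau)=+\infty$, and compute the sizes of the others for $d=\tau$. Feed these tasks to $Merge(\tau)$ in non-increasing order of $v_j/x_j$. Stop just before the first task that would make the groups need more than $m$ processors.

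**Proposition 7.** *Algorithm 3 is a $\frac h{h+1}(1-\frac km)$-approximation for the throughput and runs in time $\mathcal O(n\log(nk))$.*

*Proof.* If all remaining tasks are accepted, the solution is optimal. Otherwise, let the accepted tasks have size $X$ and value $V$. The first task always fits, so $0<X\le m$. Adding $T_j$ raises the processor count by at most $\lceil x_j\rceil\le k$. The accepted tasks therefore use at least $m-k+1$ processors, and Proposition 4 gives $X>(m-k)/\rho$.

Every feasible set of tasks has size at most $m$. Let $\mu\le V/X$ be the value density $v_j/x_j$ of the last accepted task. By the greedy order, the optimal throughput is at most $V+\mu(m-X)\le Vm/X$, which proves the ratio.

After the sizes are computed and the tasks sorted, each task updates the processor count in constant time. ∎

## 6. Lower Bounds for Makespan Minimization

All tasks in this section have $\delta_j=k_j$. Each is therefore described by its workload and its parallelism bound.

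### 6.1. The Workload Bound

**Proposition 8.** *For every $\delta\ge2$, the supremum of $d^*/\omega$ over instances with threshold $\delta$ equals $\rho$.*

*Proof.* Proposition 6 gives the upper bound. For the lower bound, take $n\ge2$ tasks with workload 1 and bound $\delta$, and let $m=n(h+1)-1$. Since $h+1\le\delta$, we have $\omega=\max\{1/\delta,n/m\}=n/m$.

Suppose the makespan is below $1/h$. Then every task uses at least $h+1$ processors. Every task also lasts at least $1/\delta\ge1/(2h)$, so all tasks run at the midpoint of the schedule. This needs more than $m$ processors. Hence $d^*/\omega\ge m/(nh)$, which tends to $\rho$. ∎

### 6.2. The Constant 2

**Proposition 9.** *Fix $\eta\in(0,1]$. Unless P = NP, no polynomial-time algorithm has ratio $1+(2-\eta)/\delta$ on all linear-speedup instances with integer data written in binary.*

We reduce from the NP-complete problem Partition (Garey and Johnson, 1979). Given positive integers $c_1,\dots,c_r$ with sum $2c$, it asks whether some subset has sum $c$. Put
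$$N=\lceil24/\eta\rceil,\quad \zeta=1/N,\quad g=2r+1,\quad K=Ng,\quad M=K!,\quad S=Mc .$$
For $K\ge11$, the interval $(K/2,K]$ contains at least two primes (Ramanujan, 1919). Let $K_1\ne K_2$ be two of them. Then $K_i>g$, and $K_i$ is coprime to $M/K_i$.

Let $R_2=K+2S$ and $R_1=R_2+y_2$. Here $y_2$, and then $y_1$, is the least integer satisfying
$$y_i\ge KR_i^2/\zeta+1,\qquad y_i\equiv0\pmod{M/K_i},\qquad y_i\equiv g\pmod{K_i}.\tag{2}$$
The Chinese remainder theorem provides these integers. For $1\le\kappa\le K$ it follows that
$$y_i\bmod\kappa=\begin{cases}g&\text{if }\kappa=K_i,\\0&\text{otherwise.}\end{cases}\tag{3}$$
Finally, put
$$Y=y_1+y_2+2S,\qquad Q=Y+K-2g,\qquad H_i=\frac{y_i+S}{K_i},$$
$$s=NQ^2(y_1+S)(y_2+S),\qquad m=Ks+Q .$$
Note that $YQ/s\le Q^2/s\le\zeta$. The tasks are listed in Table 2.

**Table 2.** The tasks of the reduction.

| Tasks | Workload | Parallelism bound |
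|---|---|---|
| $K$ *long* tasks | $s^2$ | $2s$ |
| *Wide* tasks $A_i$, $i=1,2$ | $sy_i$ | $sy_i/H_i$ |
| *Items* $j=1,\dots,r$ | $sMc_j$ | $2s$ |

Wide tasks and items are called *short*. The *weight* of a short task is its workload divided by $s$, so the weights sum to $Y$.

The bound of $A_i$ equals $sK_iy_i/(y_i+S)$, which is an integer in $[2s,m]$. Hence $\delta=2s$. Since $K=\mathcal O(r)$, all numbers have polynomially many bits and can be computed in polynomial time.

**Lemma 10.** *If the Partition instance has a solution, then $d^*\le s-1+5\zeta$.*

*Proof.* Split the items into two sets of weight $S$. Let batch $i$ consist of $A_i$ and the $i$-th set. Give each task of weight $a$ in this batch $sa/H_i$ processors, which is an integer. This equals the bound of $A_i$, and is at most $s$ for an item because $H_i\ge S$. The batch then runs in parallel on $sK_i$ processors for time $H_i$.

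By (3), $H_i=\nu_i+g/K_i$ for an integer $\nu_i\ge0$. Choose any set $J_i$ of $K_i$ long tasks. Give long task $b$ its own block of $s+q_b$ processors, where
$$q_b=1+\sum_{i:\,b\in J_i}\nu_i .$$
Then $\sum_bq_b=K+Y-2g=Q$, so the blocks use exactly $m$ processors and $s+q_b\le2s$. Long task $b$ lasts $s^2/(s+q_b)\le s-q_b+Q^2/s$.

Run batch 1 from time zero on processors from the blocks of $J_1$. Start the long tasks of $J_1$ at time $H_1$ and the other long tasks at time zero. Run batch 2 on processors from the blocks of $J_2$, ending at time $s-1+5\zeta$. This is feasible, because block $b$ needs total time at most
$$s-q_b+\zeta+\sum_{i:\,b\in J_i}H_i\le s-1+\zeta+\frac g{K_1}+\frac g{K_2}\le s-1+5\zeta .\qquad∎$$

**Lemma 11.** *If $d^*\le s-7\zeta$, then the Partition instance has a solution.*

The proof, which covers arbitrary schedules, is in Appendix B.

*Proof of Proposition 9.* We have
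$$\frac{s-7\zeta}{s-1+5\zeta}\ge1+\frac{1-12\zeta}{s}\ge1+\frac{2-\eta}{\delta}.$$
By Lemmas 10 and 11, an algorithm with the stated ratio returns a makespan of at most $s-7\zeta$ exactly when the Partition instance has a solution. ∎

### 6.3. Unary Inputs

In the reduction above, $\delta$ and $m$ are at least exponential in $n$. It therefore says nothing about algorithms whose running time is polynomial in $m$. For those algorithms we show that the exponent of $\delta$ still cannot be improved.

**Proposition 12.** *Fix $\eta>0$. Unless P = NP, no polynomial-time algorithm has ratio $1+\delta^{-1-\eta}$ on all linear-speedup instances, even when $m$ and all other data are integers written in unary.*

The proof is in Appendix C.

## 7. Conclusions

For monotonic moldable tasks with linear speedup on up to $\delta$ processors, the makespan can be approximated within $1+1/\lceil\delta/2\rceil$ in time $\mathcal O(n\log^2k)$, without assuming $m\gg k$. This ratio is exact relative to the workload bound for every $\delta\ge2$. When $\delta$ is part of the input and P ≠ NP, the constant in the error $2/\delta$ is optimal for binary inputs, and its exponent is optimal even for unary inputs. It remains open whether time polynomial in $m$ permits a constant below 2, and whether the factor $1-k/m$ can be removed from the throughput guarantee.

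## References

- Assmann, S. F., Johnson, D. S., Kleitman, D. J., Leung, J. Y.-T. (1984). On a dual version of the one-dimensional bin packing problem. *Journal of Algorithms* 5.
- Edler, B., Jansen, K., Ohnesorge, F. (2026). Contiguous monotone moldable job scheduling. arXiv:2611.32688.
- Garey, M. R., Johnson, D. S. (1979). *Computers and Intractability*. Freeman.
- Grage, K., Jansen, K., Ohnesorge, F. (2023). Improved algorithms for monotone moldable job scheduling using compression and convolution. *Euro-Par*. arXiv:2303.01414.
- Jansen, K., Land, F. (2018). Scheduling monotone moldable jobs in linear time. *IPDPS*. arXiv:1711.00103.
- Jansen, K., Ohnesorge, F. (2026). A practical 73/50 approximation for contiguous monotone moldable job scheduling. *STACS*. arXiv:2601.02836.
- Jansen, K., Thöle, R. (2010). Approximation algorithms for scheduling parallel jobs. *SIAM Journal on Computing* 39.
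- Ludwig, W., Tiwari, P. (1994). Scheduling malleable and nonmalleable parallel tasks. *SODA*.
- Mounié, G., Rapine, C., Trystram, D. (2007). A 3/2-approximation algorithm for scheduling independent monotonic malleable tasks. *SIAM Journal on Computing* 37.
- Ramanujan, S. (1919). A proof of Bertrand's postulate. *Journal of the Indian Mathematical Society* 11.
- Wu, F., Zhang, X., Chen, B. (2023). An improved approximation algorithm for scheduling monotonic moldable tasks. *European Journal of Operational Research* 306, 567–578.
- Wu, X., Loiseau, P. (2023). Efficient approximation algorithms for scheduling moldable tasks. *European Journal of Operational Research* 310, 71–83. arXiv:1609.08588.

## Appendix A. Computing $\omega$

We use the standard weighted-median search over sorted lists. Maintain $L<\omega\le U$, starting from $L=0$ and $U=+\infty$. A value $t_{j,p}$ is *live* if it lies in $(L,U)$. The live values of a task correspond to an interval of indices $p$. A task with no live value contributes a constant to $W$ on $[L,U)$, and we store the sum of these constants.

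Suppose $Z>0$ values are live, counted with multiplicity. Take the median live value of each task that has one, weighted by the task's number of live values. Find a weighted median $d$ of these medians by linear-time selection. Set $U=d$ if $W(d)\le md$, and $L=d$ otherwise. Then update the index intervals by binary search.

A round costs $\mathcal O(\min\{n,Z\}\log k)$ and removes at least $Z/4$ live values. Initially $Z\le nk$, so $Z\le n$ after $\mathcal O(\log k)$ rounds. The later costs decrease geometrically, so the total is $\mathcal O(n\log^2k)$. When no value is live, $W$ is constant on $[L,U)$, and $\omega=\min\{U,W(L)/m\}$. ∎

## Appendix B. Proof of Lemma 11

### B.1. Cutting a large rectangle out of a staircase

A *staircase* is a vector $u=(u_1,\dots,u_K)$ of nonnegative column heights. Its profile is $\pi_u(t)=|\{b:u_b>t\}|$ for $t\ge0$. A *rectangle* consists of a time interval $[\alpha,\beta)\subset[0,\infty)$ and a positive real width. Its area is its width times its duration.

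A finite set of rectangles *fits* $u$ if, at every time $t$, those present have total width at most $\pi_u(t)$. Their total area is then at most $\sum_bu_b$.

We use the following form of Helly's property for intervals.

> (H) If finitely many rectangles all meet an interval $I$, and their total width is at most $\xi$ at every time in $I$, then it is at most $\xi$ at all times.

Indeed, intervals that share a point and all meet $I$ also share a point of $I$.

**Lemma 13.** *Let a set of rectangles fit $u$, and let one of them, $A$, have area $y$ and duration $\ell$. Suppose that $R\ge1$, $\sum_bu_b-y\le R$ and $y\ge KR^2/\zeta$. Then there are a nonempty set $J$ of columns, a subset $\mathcal H\ni A$ of the rectangles, and staircases $u',u''$ such that:*

1. *$u'_b+u''_b$ equals $u_b-\ell$ for $b\in J$, and $u_b$ otherwise;*
2. *$\mathcal H$ has area at most $|J|\ell+\zeta$;*
3. *the other rectangles can be split into two sets that fit $u'$ and $u''$, after shifts in time and width reductions that lose area at most $\zeta$ in total.*

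*Proof.* Order the columns so that $u_1\ge\dots\ge u_K$, and put $u_{K+1}=0$. Let $A$ have interval $[\alpha,\beta)$ and width $w\le K$. Set $\kappa=\lceil w\rceil$, $\xi=\kappa-w$ and $J=\{1,\dots,\kappa\}$. Since $A$ fits, $u_\kappa\ge\beta$. All terms on the right of
$$R\ge\sum_bu_b-y=\xi\ell+\kappa\alpha+\sum_{b\le\kappa}(u_b-\beta)+\sum_{b>\kappa}u_b$$
are therefore nonnegative. Also $\ell\ge y/K\ge R^2/\zeta>R$. With $\alpha'=\max\{\alpha,u_{\kappa+1}\}$, we obtain
$$\xi R\le\zeta,\qquad \alpha'\le R<\beta,\qquad u_1\le\ell+R .$$

Let $\mathcal H$ consist of the rectangles that meet $[\alpha',\beta)$. On this interval $\pi_u=\kappa$ and $A$ is present. By (H), the rectangles of $\mathcal H\setminus\{A\}$ have total width at most $\xi$ at all times. They lie in $[0,u_1)$, so $\mathcal H$ has area at most $w\ell+\xi(\ell+R)\le\kappa\ell+\zeta$. This proves claim 2.

Set $(u'_b,u''_b)=(\alpha,u_b-\beta)$ for $b\le\kappa$, and $(u'_b,u''_b)=(u_b,0)$ for $b>\kappa$. This gives claim 1.

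A rectangle outside $\mathcal H$ either starts at or after $\beta$, or ends by $\alpha'$. Those of the first kind fit $u''$ after a shift by $-\beta$. Consider the total width of those of the second kind at a time $t<\alpha'$.

- If $t<\alpha$, it is at most $\pi_u(t)=\pi_{u'}(t)$.
- If $\alpha\le t<\alpha'$, it is at most $\pi_u(t)-w=\pi_{u'}(t)+\xi$. Here $\pi_{u'}(t)\ge1$, because $t<u_{\kappa+1}$.

Dividing their widths by $1+\xi$ thus makes them fit $u'$. Their total area is at most $R$, so the loss is at most $\xi R\le\zeta$. ∎

### B.2. From a schedule to staircases

Consider a schedule within $[0,C)$, where $C=s-7\zeta$. Let long task $b$ run during $[\sigma_b,\phi_b)$ on $s+q_b$ processors. It lasts less than $s$, so the integer $q_b$ is at least 1. It lasts at least $s/2>C/2$, so $\sigma_b<C/2<\phi_b$.

All long tasks therefore run throughout $[\sigma,\phi)$, where $\sigma=\max_b\sigma_b$ and $\phi=\min_b\phi_b$. During this interval they leave $q_0=Q-\sum_{b=1}^Kq_b\ge0$ processors. Since $s^2/(s+q_b)\ge s-q_b$, we also have
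$$\sigma_b+(C-\phi_b)\le q_b-7\zeta .\tag{4}$$

Remove the short tasks that run at some time in $[\sigma,\phi)$, and let $z_0$ be their total weight. By (H), they never use more than $q_0$ processors together. Hence
$$z_0\le q_0C/s\le q_0.\tag{5}$$

Represent each other short task, running on $p$ processors, by a rectangle with the same interval and width $p/(s+Q)$. Let $u=(\sigma_1,\dots,\sigma_K)$. At a time $t<\sigma$, exactly $K-\pi_u(t)$ long tasks are running, and $\pi_u(t)\ge1$. They leave at most
$$s\,\pi_u(t)+Q\le(s+Q)\,\pi_u(t)$$
processors. So the rectangles that end by $\sigma$ fit $u$. The same argument for the time-reversed schedule shows that the remaining rectangles, reversed, fit the staircase $(C-\phi_1,\dots,C-\phi_K)$.

We will modify this collection of staircases and track three quantities:

- $G_b$ is the total height of column $b$ over all staircases.
- The *deficit* is the total weight of the represented tasks minus the total area of their rectangles.
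- The *slack* is $\sum_bG_b$ minus the total area of the rectangles.

Each task contributes a nonnegative amount to the deficit, and each staircase a nonnegative amount to the slack. Initially the deficit is at most $YQ/s\le\zeta$. By (4) and (5), the initial slack is at most
$$(Q-q_0)-(Y-z_0-\zeta)\le K-2g+\zeta .$$

### B.3. Removing the wide tasks

For $i=1$ and then $i=2$, if $A_i$ is still represented, apply Lemma 13 to it and its staircase with $R=R_i$. Remove the resulting set $\mathcal H_i$, and replace the staircase by the two new ones. We call this *cut $i$*.

A cut raises the deficit by at most $\zeta$ and the slack by at most $2\zeta$. The deficit is therefore at most $2\zeta$ before each cut and at most $3\zeta$ at the end. The slack never exceeds $K$.

The hypotheses of the lemma hold at each cut. The represented tasks other than $A_1$ weigh at most $y_2+2S=R_1-K$. Once $A_1$ is gone, those other than $A_2$ weigh at most $2S=R_2-K$. Adding the slack bounds $\sum_bu_b-y$ by $R_i$. Moreover, the rectangle of $A_i$ has area at least $y_i-1\ge KR_i^2/\zeta$, by (2).

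Let $J_i$ and $\ell_i$ be the column set and duration in cut $i$, and let $z_i$ be the total weight of $\mathcal H_i$. Divide with remainder:
$$z_i=|J_i|\,\nu_i+g_i,\qquad 0\le g_i<|J_i| .$$
If cut $i$ is not made, put $J_i=\emptyset$ and $\ell_i=z_i=\nu_i=g_i=0$.

Item weights are divisible by every integer from 1 to $K$. Since $K_1\ne K_2$, (3) gives $g_i\in\{0,g\}$, even if $\mathcal H_1$ contains both wide tasks. Claim 2 of Lemma 13 and the deficit bound give $z_i\le|J_i|\ell_i+3\zeta$, and hence
$$\ell_i\ge\nu_i-3\zeta.\tag{6}$$

### B.4. Counting processors

Define the integers $e_b=q_b-\sum_{i:\,b\in J_i}\nu_i$. After the cuts, (4) and (6) give
$$0\le G_b\le q_b-7\zeta-\sum_{i:\,b\in J_i}\ell_i\le e_b-\zeta .$$
Thus $e_b\ge G_b$, and $e_b\ge1$ by integrality.

Only items are still represented. Let $z_3$ be their total weight, so that $z_0+z_1+z_2+z_3=Y$. Each of their rectangles has width at most 2. If a staircase $u$ holds $r'$ of them, their area is at most $\int_0^\infty\min\{\pi_u(t),2r'\}\,dt$. This is the total height of the $2r'$ tallest columns of $u$.

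Collecting these columns over all staircases gives a set $F$ with $|F|\le2r$ and $\sum_{b\in F}G_b\ge z_3-3\zeta$. Therefore $\sum_be_b\ge z_3-3\zeta+K-2r$. Together with (5), this yields
$$Q=q_0+\sum_{i=1}^2|J_i|\,\nu_i+\sum_{b=1}^Ke_b\ \ge\ Y-g_1-g_2+K-2r-3\zeta .$$
Since $Q=Y+K-2g$ and $g=2r+1$, we get $g_1+g_2\ge g+1-3\zeta>g$. Hence $g_1=g_2=g$.

In particular, both cuts were made, so $A_i$ is the only wide task in $\mathcal H_i$. By (3), $|J_i|=K_i$. Durations were never changed, so the parallelism bound of $A_i$ gives $\ell_i\ge H_i$, that is, $|J_i|\ell_i\ge y_i+S$.

Suppose the items in $\mathcal H_i$ weigh less than $S$. Their weight is a multiple of $M$, so it is at most $S-M$, and $|J_i|\ell_i\ge z_i+M$. Cut $i$ removes total height $|J_i|\ell_i$ and area at most $z_i+\zeta$. It would leave slack at most $K-M+\zeta<0$, which is impossible.

So the disjoint sets $\mathcal H_1$ and $\mathcal H_2$ each contain items of weight at least $S$. All items together weigh $2S$, so each set contains weight exactly $S$. This solves the Partition instance. ∎

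## Appendix C. Proof of Proposition 12

In 3-Partition we are given integers $a_1,\dots,a_{3r}\in(B/4,B/2)$ with sum $rB$, and we ask for a partition into triples of sum $B$. The problem is NP-complete with unary numbers (Garey and Johnson, 1979). Put $\Gamma=120r^3B^2$ and $L=6r\,\Gamma^{\lceil1/\eta\rceil}$. For $b=1,\dots,r$, let
$$G_b=2r+b,\qquad p_b=\lceil BL/G_b\rceil+3 .$$
Set $m=\sum_bp_b$, $C=4rm$ and $\Delta=L/(10rm)$.

Long task $b$ has workload $p_b(C-G_b)$ and bound $p_b$. Item $j$ has workload $a_jL$ and bound $a_jL/(2r)$. For fixed $\eta$, all these integers are polynomial in $r$ and $B$. We have $BL/3\le m\le BL$, $\Delta<1$ and $\delta\ge L/(3r)$. Consequently $\delta^\eta\ge\Gamma$, and
$$\frac\Delta C=\frac L{40r^2m^2}\ge\frac1{40r^2B^2L}\ge\frac1{\Gamma\delta}\ge\delta^{-1-\eta}.$$
It suffices to show that a 3-partition implies $d^*\le C$, and that $d^*\le C+\Delta$ implies a 3-partition.

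Given a 3-partition, give item $j$ of triple $b$ exactly $\lceil a_jL/G_b\rceil$ processors, which respects its bound. The triple uses at most $p_b$ processors and ends by time $G_b$. Long task $b$ then runs on the same block of $p_b$ processors and ends by time $C$.

Conversely, consider a schedule within $[0,C+\Delta]$. On fewer than $p_b$ processors, long task $b$ would last at least
$$C-G_b+\frac{C-G_b}{p_b-1}>C-G_b+4r\ge C+1 .$$
So it uses exactly $p_b$ processors. Each long task lasts more than $(C+\Delta)/2$, so their processor sets partition the $m$ processors into blocks.

A processor in block $b$ has time $G_b+\Delta<4r$ left for items. Every item lasts at least $2r$, so each processor serves at most one item. The total idle time is
$$Z=\sum_bp_b(G_b+\Delta)-rBL\le12r^2+\frac L{10r}.$$

Assign each item to the block of smallest index $b$ that it uses. The item lasts at most $G_b+\Delta$, so any processor it uses in another block is idle for time at least 1. Over all items, there are at most $Z$ such processors. The items assigned to block $b$ therefore have total workload at most
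$$p_b(G_b+\Delta)+4rZ\le BL+60r^3+L/2<(B+1)L .$$
Their numbers $a_j$ thus sum to at most $B$. Since the total is $rB$, every block receives sum exactly $B$, and hence a triple. ∎
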